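\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\TT}{\mathcal{T}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\G}{\square}
\newcommand{\F}{\lozenge}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\mix}{\mathit{mix}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\spl}{\mathfrak{s}}
\newcommand{\nonM}{\mathrm{non}(\mathcal{M})}
\newcommand{\Eobl}{E_{\mathit{obl}}}
\newcommand{\Prog}{\mathit{Prog}}
\newcommand{\val}{\mathit{val}}
\newcommand{\inc}[1]{\mathit{inc}_{\mathsf{#1}}}
\newcommand{\dec}[1]{\mathit{dec}_{\mathsf{#1}}}
\newcommand{\test}[1]{\mathit{test}_{\mathsf{#1}}}

\begin{document}

\title{Cardinality and Decidability of\\ Temporal Cause Covers}
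\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A temporal cause is computed from one computation of a reactive system, but it describes a whole set of inputs that produce the effect. We ask how many causes are needed to cover all inputs that force the effect. We study this number for finite-state systems, $\omega$-regular effects, and the subset similarity relation. If countably many causes suffice, then so do the causes of the lassos with one fixed period. Guarantee effects always have a countable cover. Safety effects either have one or need continuum many causes, and it is decidable which case holds. From the obligation class upward, this dichotomy is independent of ZFC: the least number of causes can be the splitting number or the least size of a nonmeager set. Finally, the existence of a finite cover is undecidable already for guarantee and for safety effects, and the existence of a countable cover is undecidable already for obligation effects.
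\end{abstract}

\begin{IEEEkeywords}
Automata, cardinal characteristics, counterexample explanation, temporal causality, undecidability
\end{IEEEkeywords}

\section{Introduction}

Temporal causality~\cite{Coenen22} explains a behavior of a reactive system by a temporal property of its inputs. Consider the effect $\G\F a\land\G\F\lnot a$ and the computation
$$\{a\}\,\{\}\,\{a\}\,\{\}\,\{a\}\,\{\}\ldots\enspace.$$
Its cause says that $a$ holds at infinitely many even times and fails at infinitely many odd times. Shifting the computation by one step gives a second cause, and every computation with the effect satisfies one of the two. So two observations explain the effect completely. Now suppose that $a$ is sampled only when another input $m$ is on:
$$E_{\spl}:=\G\F(m\land a)\land\G\F(m\land\lnot a)\enspace.$$
We will see that no countable set of observations explains this effect. The number needed is exactly the splitting number $\spl$, and the axioms of set theory do not decide whether $\spl$ is smaller than the continuum $\cont=2^{\aleph_0}$.

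A single cause is well understood. Finkbeiner et al.~\cite{FFMS24} synthesize it as an automaton when the effect is $\omega$-regular and the computation is a lasso. Carelli, Finkbeiner, and Siber~\cite{CFS25} bound the size of this automaton and determine which classes of the temporal hierarchy~\cite{MP90} pass from the effect to the cause. A user who debugs a system will usually go on: she excludes the cause just found, asks the model checker for another counterexample, and hopes to account for all failures in the end. This suggests studying the \emph{cover number}, the least number of causes that together contain every input that forces the effect. To our knowledge, it has not been considered for temporal causality. Table~\ref{tab:results} lists our results. They concern finite-state systems, $\omega$-regular effects, and the subset similarity relation used in~\cite{CFS25}.

\subsection{Cardinality of Cause Covers}

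Model checkers report lassos, so the first question is whether the causes of lassos cover the effect. We prove that they do whenever any countable family of causes does, and that a single period length is then enough.

The answer depends on the class of the effect. Guarantee effects always have countable covers. A safety effect has a countable cover or cover number $\cont$, according to a decidable condition on the components of an automaton. The first class that is not closed under causal inference, the obligation class~\cite{CFS25}, is also the first one where other values appear. We obtain $\spl$ and $\nonM$, the least size of a nonmeager set, as cover numbers of two short LTL formulas, and then of an obligation effect. In contrast, the number of \emph{distinct} causes is the index of an $\omega$-regular equivalence relation, so it is countable or $\cont$ and can be computed~\cite{BKR08}.

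\subsection{Decidability of Cause Covers}

Whether $k$ causes suffice is decidable for every given $k$. We show that it is undecidable whether some finite $k$ suffices, even for deterministic systems and the effect $\F o$. So no algorithm can tell whether finitely many counterexamples explain all the ways of reaching an error state. For obligation effects it is also undecidable whether all lassos together suffice.

The main difficulty is that the inputs to be explained cannot be restricted to well-formed encodings. If one input explains another, then every input between the two has the effect and must be explained as well. We handle these inputs with a cycle of gadgets in which every partial solution exposes a local contradiction.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:covers} defines cause covers. Section~\ref{sec:card} studies their cardinality, and Section~\ref{sec:dec} proves the undecidability results. Section~\ref{sec:related} compares with earlier work, and Section~\ref{sec:summary} lists what remains open.

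\begin{table*}
\caption{Cover numbers $\kappa$ of $\omega$-regular effects in finite-state systems under subset similarity.}\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
\textbf{Effect class} & \textbf{Infinite values of $\kappa$} & \textbf{Is $\kappa$ finite?} & \textbf{Is $\kappa\le\aleph_0$, i.e., do lassos suffice?}\\
\midrule
Guarantee & only $\aleph_0$ (Thm.~\ref{thm:low}) & r.e.-complete (Thm.~\ref{thm:undec}) & always (Thm.~\ref{thm:low})\\
Safety & only $\aleph_0$ and $\cont$ (Thm.~\ref{thm:low}) & r.e.-complete (Thm.~\ref{thm:undec}) & decidable (Thm.~\ref{thm:low})\\
Obligation and all classes above & include $\aleph_0$, $\spl$, $\nonM$, $\cont$ (Thm.~\ref{thm:high}) & r.e.-complete (Thm.~\ref{thm:undec}) & r.e.-complete (Thm.~\ref{thm:undec})\\
\bottomrule
\end{tabular}
\end{table*}

\section{Preliminaries}\label{sec:prelim}

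\subsection{Words and Properties}

Let $I$ be a finite set of input propositions and $\Sigma=2^I$. An \emph{input} is a word $x\in\Sigma^\omega$. We write $x(n)$ for its letter at time $n$ and $x[m,n)$ for $x(m)\ldots x(n-1)$. A \emph{cell} is a pair of a proposition and a time, so a word assigns a bit to each cell. The bits of one proposition form its \emph{track}. A \emph{lasso of period $N$} is a word $uv^\omega$ with $|v|=N\ge1$. It is \emph{$N$-periodic} if $u$ can be taken empty. Finite sets count as countable.

We use LTL with the operators $\X,\U,\F,\G$. In the Cantor topology, \emph{safety} properties are the closed sets and \emph{guarantee} properties are the open sets. Their Boolean combinations are the \emph{obligation} properties. These are contained in the recurrence, persistence, and reactivity classes~\cite{MP90}.

\subsection{Automata and Systems}

A relation on infinite words is $\omega$-regular if it is so as a language over the product alphabet. We use three classical facts~\cite{PP04}.
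\begin{itemize}
\item The $\omega$-regular relations are effectively closed under Boolean operations and quantification over words, and their emptiness is decidable.
\item A nonempty $\omega$-regular relation contains a tuple of lassos with a common period.
\item Every $\omega$-regular $L\subseteq\Gamma^\omega$ is \emph{recognized} by a morphism $h$ from $\Gamma^+$ to a finite semigroup: whether $w_0w_1\ldots\in L$, for $w_i\in\Gamma^+$, depends only on $h(w_0),h(w_1),\ldots$.
\end{itemize}

A \emph{system} $\TT$ has finitely many states, each labeled with a set of output propositions. Starting in its initial state, it reads a letter of $\Sigma$ in each step, moves to a successor state, and emits the label of that state. The resulting sequences of inputs and outputs are its \emph{traces}. We assume that every state has a successor for every letter. If it is always unique, the system is \emph{deterministic}. For every regular $K\subseteq\Sigma^+$ there is a deterministic system that emits $o$ exactly when the input read so far lies in $K$. The \emph{trivial system} has one state and no outputs.

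\subsection{Cardinal Characteristics}

All facts in this subsection can be found in~\cite{Blass10}. A set $S\subseteq\NN$ \emph{splits} $Y$ if both $Y\cap S$ and $Y\setminus S$ are infinite. The \emph{splitting number} $\spl$ is the least size of a family such that every infinite $Y\subseteq\NN$ is split by one of its members. The cardinal $\nonM$ is the least size of a nonmeager subset of $\{0,1\}^\omega$, that is, of a set that meets every countable intersection of dense open sets.

\begin{lemma}[{\cite[Thm.~5.2]{Blass10}}]\label{lem:meager}
A set $Z\subseteq\{0,1\}^\omega$ is meager iff there are $r\in\{0,1\}^\omega$ and a partition of $\NN$ into finite intervals such that each member of $Z$ agrees with $r$ on only finitely many of the intervals.
\end{lemma}

ZFC proves $\aleph_1\le\spl\le\nonM\le\cont$. All four cardinals are equal under the continuum hypothesis, whereas $\aleph_1=\spl<\nonM=\cont$ in the random real model.

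\section{Cause Covers}\label{sec:covers}

Under \emph{subset similarity}, an input $z$ is at least as similar to $x$ as $y$ is if $z$ differs from $x$ only in cells where $y$ does. Equivalently, $z$ takes each of its bits from $x$ or from $y$. We call such a $z$ a \emph{mixture} and write $\mix(x,y)$ for the set of mixtures. We use the same notation for finite words of equal length.

Given a system $\TT$ and an effect $E$, let $D$ be the set of inputs that \emph{force} the effect, meaning that all traces with this input satisfy $E$. The following characterization is all we need to know about causes, and it may be read as their definition.

\begin{lemma}[{Finkbeiner et al.~\cite{FFMS24}, see \cite[Lem.~1]{CFS25}}]
A trace with input $x$ has a cause for $E$ iff $x\in D$. The cause is then
$$C_x=\{\,y\in\Sigma^\omega\mid\mix(x,y)\subseteq D\,\}\enspace.$$
\end{lemma}

Since $x\in C_x\subseteq D$ for $x\in D$, the union of all causes is $D$.

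\begin{definition}
An input $x$ \textbf{explains} $y$ if $\mix(x,y)\subseteq D$. A \textbf{cover} is a set $G$ of inputs such that every $y\in D$ is explained by a member of $G$. The \textbf{cover number} $\kappa(\TT,E)$ is the least cardinality of a cover. For the trivial system we write $\kappa(E)$.
\end{definition}

An input outside $D$ explains nothing, so allowing it in a cover is harmless.

\begin{example}\label{ex:basic}
In the trivial system, $\kappa(\G a)=1$. The effect $\G(a\to\X a)$ has $\aleph_0$ models over $I=\{a\}$, and two of them explain each other only if they differ in at most one cell. Each cause is finite, so the cover number is $\aleph_0$. For $\G(a\leftrightarrow b)$ over $I=\{a,b\}$ every cause is a singleton, so the cover number is $\cont$. The guarantee effect $(a\leftrightarrow b)\U m$ has no finite cover. To explain a model whose first $m$ is at time $n$, an input must agree with it on the first $n$ bits of $a$, and there are $2^n$ choices for these.
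\end{example}

If $E$ is $\omega$-regular, then $D$ and the relation ``explains'' are effectively $\omega$-regular. So is the set of $k$-tuples that form a cover, which gives the following.

\begin{proposition}\label{prop:fixed}
Given $\TT$, an $\omega$-regular $E$, and $k\in\NN$, it is decidable whether $\kappa(\TT,E)\le k$. If so, there is a cover of at most $k$ lassos.
\end{proposition}

\section{Cardinality}\label{sec:card}

We first characterize countable covers and then move up the temporal hierarchy.

\subsection{Countable Covers and Lassos}

\begin{theorem}[Lasso Covers]\label{thm:lasso}
For a system $\TT$ and an $\omega$-regular effect $E$, the following are equivalent.
\begin{enumerate}
\item $\kappa(\TT,E)\le\aleph_0$.
\item The set of all lassos is a cover.
\item For some $N$, the set of lassos of period $N$ is a cover.
\end{enumerate}
\end{theorem}

An automaton cannot read countably many inputs at once, so the argument for Proposition~\ref{prop:fixed} does not apply directly. We reduce to finitely many inputs by a compactness lemma.

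\begin{lemma}\label{lem:splice}
Let $R\subseteq\Sigma^\omega\times\Sigma^\omega$ be $\omega$-regular and invariant under changing finitely many letters of the first component. If for every finite $G\subseteq\Sigma^\omega$ there is a $y$ with $G\times\{y\}\subseteq R$, then there is such a $y$ for every countable $G$.
\end{lemma}

\begin{proof}
Let $G=\{x_0,x_1,\ldots\}$ and choose $y_k$ with $(x_i,y_k)\in R$ for all $i\le k$. Let $h:(\Sigma\times\Sigma)^+\to S$ recognize $R$. Then
$$g(v):=\{\,h(u,v)\mid u\in\Sigma^{|v|}\,\}$$
is a morphism from $\Sigma^+$ to the finite semigroup of subsets of $S$. For each $k$, color the pairs $0<p<q$ by the tuple consisting of
$$g(y_k[0,p)),\quad g(y_k[p,q)),\quad h(x_i[p,q),y_k[p,q))\ \ (i\le k).$$
Repeated use of Ramsey's theorem and diagonalization give an infinite $H\subseteq\NN\setminus\{0\}$ on which each coloring is constant above some threshold. Call the constant values $\sigma_k$, $\epsilon_k$, and $e_{i,k}$. Since $g$ is a morphism, $\sigma_k\epsilon_k=\sigma_k$.

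By passing to a diagonal subsequence of $(y_k)$, we may assume that $\sigma_k=\sigma$ and $\epsilon_k=\epsilon$ for all $k$, and that $e_{i,k}=e_i$ for all $k\ge i$. We still have $(x_i,y_k)\in R$ for $i\le k$. Choose $t_0<t_1<\ldots$ in $H$ with $t_k$ above the threshold of $y_k$, and let
$$y:=y_0[0,t_0)\;y_0[t_0,t_1)\;y_1[t_1,t_2)\;y_2[t_2,t_3)\ldots\enspace.$$

Fix $i$ and cut $(x_i,y_i)\in R$ at $t_i,t_{i+1},\ldots$. The factors have $h$-images $s,e_i,e_i,\ldots$ for some $s\in\sigma$. As $g(y[0,t_i))=\sigma\epsilon^i=\sigma$, there is a $u$ with $h(u,y[0,t_i))=s$. Let $x'$ be $x_i$ with its first $t_i$ letters replaced by $u$. Cut at the same times, $(x',y)$ has the images $s,e_{i,i},e_{i,i+1},\ldots$, which is the same sequence. Hence $(x',y)\in R$, and by invariance $(x_i,y)\in R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Only 1)~$\Rightarrow$~3) needs an argument. Let $R$ consist of the pairs $(x,y)$ such that $y\in D$ and no finite modification of $x$ explains $y$. It is $\omega$-regular and invariant as required. If $G$ is a nonempty countable cover, no $y$ satisfies $G\times\{y\}\subseteq R$. By Lemma~\ref{lem:splice}, some finite set has the same property, say one of size $k$. The $k$-tuples with this property form an $\omega$-regular relation, so one of them consists of lassos with a common period $N$. Every $y\in D$ is explained by a finite modification of one of these, which is again a lasso of period $N$.
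\end{proof}

\subsection{Guarantee and Safety}

\begin{theorem}\label{thm:low}
Let $\TT$ be a system and $E$ an $\omega$-regular effect.
\begin{enumerate}
\item If $E$ is a guarantee property, then $\kappa(\TT,E)\le\aleph_0$.
\item If $E$ is a safety property, then either $\kappa(\TT,E)\le\aleph_0$ or $\kappa(\TT,E)=\cont$, and it is decidable which case holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1)}: The traces violating $E$ form a compact set. So does its projection to the inputs, and thus $D$ is open. Every $y\in D$ has a prefix $u$ with $u\Sigma^\omega\subseteq D$ and is explained by $u\emptyset^\omega$.

\emph{2)}: Every finite run of $\TT$ can be continued under every input, so a bad prefix of $E$ on a trace yields a bad prefix of $D$. Thus $D$ is closed, and we can compute a deterministic automaton for $D$ that accepts iff it avoids a sink $\bot$. Assume that all its states are reachable. For $q\ne\bot$, let $D_q$ be the language accepted from $q$, and let $Y_q$ be the set of words whose run from $q$ stays in the strongly connected component of $q$. Call $q$ \emph{tame} if there is a word $x_q$ with
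$$\mix(x_q,y)\subseteq D_q\quad\text{for all }y\in Y_q\enspace.$$
Tameness is decidable by the closure properties of $\omega$-regular relations.

Suppose that all $q\ne\bot$ are tame. Every $y\in D$ can be written as $uy'$, where $u$ leads to some $q$ and $y'\in Y_q$. Then $ux_q$ explains $y$, so there is a countable cover.

Suppose that $q$ is not tame. A \emph{loop} is a nonempty word $v$ leading from $q$ to $q$. It \emph{blocks} $x$ if some word in $\mix(x[0,|v|),v)$ leads from $q$ to $\bot$. Every $x$ is blocked by a loop: a mixture of $x$ with some $y\in Y_q$ reaches $\bot$ in finite time, and the corresponding prefix of $y$ extends to a loop. Each loop blocks an open set, so by compactness there are loops $v_1,\ldots,v_d$ such that every $x$ is blocked by one of them. Replacing them by powers, we may assume that they have the same length $\ell$.

Let $u$ lead to $q$. Enumerate all functions $\{0,1\}^k\to\{1,\ldots,d\}$, for all $k$, as $\phi_0,\phi_1,\ldots$. For $\alpha\in\{0,1\}^\omega$, let $\phi_n(\alpha)$ be the value of $\phi_n$ on the prefix of $\alpha$ of the appropriate length, and put
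$$y_\alpha:=u\,v_{\phi_0(\alpha)}\,v_{\phi_1(\alpha)}\ldots\in D\enspace.$$
For distinct $\alpha_1,\ldots,\alpha_d$ there is an $n$ with $\phi_n(\alpha_j)=j$ for all $j$. For any $x$, some $v_j$ blocks the suffix of $x$ that starts at time $|u|+n\ell$, and then $x$ does not explain $y_{\alpha_j}$. So each input explains $y_\alpha$ for fewer than $d$ values of $\alpha$, and $\kappa(\TT,E)=\cont$.
\end{proof}

By Example~\ref{ex:basic}, all infinite values allowed by the theorem occur.

\subsection{Obligation and Recurrence}

Recall the effect $E_{\spl}$ from the introduction, and let
$$E_{\mathcal M}:=\G\F\big(m\land\X((a\leftrightarrow b)\U m)\big)\enspace.$$
Both are recurrence properties. We also fix an obligation property over an output $o$ and inputs $\mathit{mark}$, $\mathit{key}$, $\mathit{copy}$:
\begin{align*}
\psi&:=\mathit{mark}\land\lnot\big(o\land(\mathit{key}\leftrightarrow\mathit{copy})\big)\enspace,\\
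\Eobl&:=\G\lnot\psi\lor\F(\psi\land\X\F o)\enspace.
\end{align*}

\begin{theorem}\label{thm:high}
We have $\kappa(E_{\spl})=\spl$ and $\kappa(E_{\mathcal M})=\nonM$. Both values also occur as $\kappa(\TT,\Eobl)$ for deterministic systems $\TT$.
\end{theorem}

We begin with a transfer from recurrence to obligation, which we will use again in Section~\ref{sec:dec}. It builds on the example in~\cite[Thm.~3]{CFS25} of an obligation effect with cause $\G\F a$. That example uses one chosen observation. The tracks $\mathit{key}$ and $\mathit{copy}$ make the idea work against all members of a small set at once.

\begin{definition}
Let $\TT$ be a deterministic system with output $o$. A \textbf{signal} of an input is a time at which $\TT$ emits $o$. An input $y$ \textbf{evades} $x$ if $y$ has infinitely many signals and, for all but finitely many signals $n$ of $y$, some $z\in\mix(x,y)$ agrees with $y$ at all times $\le n$ and has no signal after $n$. It evades a set if it evades each member.
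\end{definition}

Let $\TT^+$ be $\TT$ with the fresh inputs $\mathit{mark}$, $\mathit{key}$, and $\mathit{copy}$, which it ignores.

\begin{lemma}\label{lem:obl}
Let $\TT$ be a deterministic system with output $o$.
\begin{enumerate}
\item $\kappa(\TT^+,\Eobl)\le\max\{\aleph_0,\kappa(\TT,\G\F o)\}$.
\item Let $\lambda\le\cont$. If every set of fewer than $\lambda$ inputs of $\TT$ is evaded by some input, and $\lambda$ is infinite, then $\kappa(\TT,\G\F o)\ge\lambda$ and $\kappa(\TT^+,\Eobl)\ge\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1)}: Take a cover for $\G\F o$, extend its members by zeros on the fresh tracks, and add all words $u\emptyset^\omega$. Let $y$ force $\Eobl$. If its trace satisfies the second disjunct, a finite prefix $u$ of $y$ ensures this, and $u\emptyset^\omega$ explains $y$. Otherwise the trace satisfies $\G\lnot\psi$. If a prefix $u$ contains all occurrences of $\mathit{mark}$, then all mixtures of $y$ with $u\emptyset^\omega$ satisfy $\G\lnot\psi$. If $\mathit{mark}$ holds infinitely often, so does $o$. Then all mixtures of $y$ with some member of the given cover satisfy $\G\F o$, which implies $\Eobl$.

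\emph{2)}: An input that evades $x$ forces $\G\F o$ and is not explained by $x$. This gives the first bound. For the second, let $G$ be a nonempty set of fewer than $\lambda$ inputs of $\TT^+$. Let $y$ evade their restrictions to the inputs of $\TT$, and let $Y$ be its set of signals. The set $\{0,1\}^Y$ has $\cont$ classes modulo finite difference, and $|G|<\cont$. So some bit sequence $\zeta$ differs from the $\mathit{copy}$ track of each $x\in G$ at infinitely many times in $Y$. Extend $y$ to $y^+$ by setting $\mathit{mark}$ exactly on $Y$ and writing $\zeta$ on both $\mathit{key}$ and $\mathit{copy}$. The trace of $y^+$ satisfies $\G\lnot\psi$.

Given $x\in G$, choose $n\in Y$ such that the $\mathit{copy}$ track of $x$ differs from $\zeta$ at $n$ and the mixture $z$ from the definition of evasion exists. Extend $z$ by the fresh tracks of $y^+$, but take the cell $(\mathit{copy},n)$ from $x$. On this mixture, $\psi$ holds for the first time at $n$, and there is no signal after $n$. It violates $\Eobl$, so $x$ does not explain $y^+$.
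\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
We express each of the two effects as $\G\F o$ in a deterministic system. By Lemma~\ref{lem:obl}, it then suffices to give a cover of the claimed size and to evade every smaller set.

\medskip
\emph{The effect $E_{\spl}$.} The system signals when $m\land a$ holds and $a$ was false at the previous occurrence of $m$.

Take a splitting family of size $\spl$ that is closed under complement. For a member $S$, let $x_S$ have $m$ everywhere and $a$ exactly on $S$. Let $y$ satisfy $E_{\spl}$, and let $Y_1$ and $Y_0$ be the infinite sets on which it has $m\land a$ and $m\land\lnot a$. Choose $S$ that splits $Y_1$. After complementing $S$ if necessary, $Y_0\setminus S$ is infinite. Then $x_S$ and $y$ agree on the infinite sets $Y_1\cap S$ and $Y_0\setminus S$, so $x_S$ explains $y$.

If $|G|<\spl$, there is an infinite $Y$ on which the $a$-track of each $x\in G$ is eventually constant. Let $y$ have $m$ exactly on $Y$, with $a$ alternating along $Y$. For $x\in G$ and a sufficiently late signal $n$, replace the $a$-track of $y$ after $n$ by that of $x$. From $n$ on, the values of $a$ along $Y$ are then $10^\omega$ or $1^\omega$, so no signal follows $n$. Thus $y$ evades $G$.

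\medskip
\emph{The effect $E_{\mathcal M}$.} A \emph{gap} consists of the times strictly between two consecutive occurrences of $m$. It is \emph{good} if $a\leftrightarrow b$ holds throughout, which includes empty gaps. The system signals at each $m$ that closes a good gap.

For $r\in\{0,1\}^\omega$, let $x_r$ have $m$ everywhere and $r$ on both tracks $a$ and $b$. Let $y$ have infinitely many good gaps. If $r$ agrees with the $a$-track of $y$ on one of them, every mixture of $x_r$ and $y$ signals at the $m$ that closes it. The sequences $r$ that agree on infinitely many good gaps form a countable intersection of dense open sets. Hence the $x_r$ form a cover when $r$ ranges over a nonmeager set.

If $|G|<\nonM$, the $a$-tracks of $G$ form a meager set. Take $r$ and the intervals $J_0,J_1,\ldots$ from Lemma~\ref{lem:meager}, in increasing order. Let $y$ have $r$ on the tracks $a$ and $b$, and $m$ exactly at the first time of each $J_{2i}$. Every gap is good and contains an interval $J_{2i+1}$. For $x\in G$ and a sufficiently late signal $n$, replace the $a$-track of $y$ after $n$ by that of $x$. No later gap remains good, so $y$ evades $G$.
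\end{proof}

Comparing the continuum hypothesis with the random real model gives the following.

\begin{corollary}
If ZFC is consistent, it neither proves nor refutes either of these statements.
\begin{enumerate}
\item For every system and every $\omega$-regular obligation effect, the cover number is countable or $\cont$.
\item The effects $E_{\spl}$ and $E_{\mathcal M}$ have the same cover number.
\end{enumerate}
In 1), ``obligation'' may be replaced by any higher class.
\end{corollary}

\section{Decidability}\label{sec:dec}

\begin{theorem}\label{thm:undec}
Given a system $\TT$ and an $\omega$-regular effect $E$, the following problems are r.e.-complete.
\begin{enumerate}
\item Is $\kappa(\TT,E)$ finite? Hardness holds for deterministic systems and each of the fixed effects $\F o$ and $\G\lnot o$.
\item Is $\kappa(\TT,E)\le\aleph_0$? Hardness holds for deterministic systems and each of the fixed effects $\G\F o$ and $\Eobl$.
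\end{enumerate}
\end{theorem}

We reduce from the halting problem for deterministic two-counter machines started with zero counters~\cite{Minsky67}. Fix such a machine $M$. In its control graph, each non-halting state has either one increment edge, or one decrement edge and one zero edge for the same counter. The halting state has no outgoing edge and is not initial.

The idea is that an input to be explained describes a computation of $M$ in which numbers are represented by points in time. The members of a cover audit this computation through their own bits at those times. Periodic inputs can check it modulo $N$, which is enough if $M$ halts. If $M$ runs forever, every finite set of inputs confuses two values of a step counter.

\subsection{Computing Modulo $N$}

We use three registers $\mathsf A,\mathsf B,\mathsf T$. The set $\Theta$ of \emph{instructions} contains $\inc R$, $\dec R$, and $\test R$ for each register $\mathsf R$. A \emph{program} is a word over $\Theta$. At any point of a program, $\val(\mathsf R)\in\mathbb Z$ is the number of increments of $\mathsf R$ so far minus the number of decrements. A program is \emph{$N$-correct} if $N$ divides $\val(\mathsf R)$ at every instruction $\test R$. It is \emph{exact} if all tested values are $0$ and no value is ever negative. There is no test for being nonzero. The usual prime coding of counters lets us do without it.

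\begin{lemma}\label{lem:prog}
One can compute a regular set $\Prog\subseteq\Theta^+$ with the following properties.
\begin{enumerate}
\item If $M$ halts, there is an $N$ such that no program in $\Prog\cdot\test T$ is $N$-correct.
\item If $M$ does not halt, then for every $t\ge1$ some exact program in $\Prog$ ends with $\val(\mathsf T)=t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an edge of $M$, let $p=2$ if it concerns the first counter and $p=3$ otherwise. Put
$$L:=\begin{cases}
\{(\dec A\,\inc B^{\,p})^k\mid k\ge0\}&\text{for an increment,}\\
\{(\dec A^{\,p}\,\inc B)^k\mid k\ge0\}&\text{for a decrement,}\\
\{(\dec A\,\inc B)^k\mid p\nmid k\}&\text{for a zero edge.}
\end{cases}$$
A \emph{macro} for the edge is a word in
$$\inc T\;L\;\test A\;(\dec B\,\inc A)^*\;\test B\enspace.$$
A program in $\Prog$ consists of $\inc A$ followed by macros for the edges of a nonempty path from the initial state. Let $a_j=2^{c_1}3^{c_2}$, where $c_1,c_2$ are the counter values of $M$ after $j$ steps. Following the actual run, we can choose each macro exact, with $\val(\mathsf A)=a_j$ and $\val(\mathsf T)=j$ after the $j$th one. This proves~2).

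For 1), let $M$ halt after $h$ steps. Put $N_j=6^{h+1-j}$ and $N=N_0$. Consider an $N$-correct program in $\Prog$. We show for $j\le h$ that its first $j$ macros, if present, follow the run of $M$, and that afterwards
$$\val(\mathsf A)\equiv a_j\ (\mathrm{mod}\ N_j),\qquad\val(\mathsf B)\equiv0\ (\mathrm{mod}\ N)\enspace.$$
This holds for $j=0$. Let $j<h$, and let $k$ be the exponent in the next macro. In the three cases, $\test A$ shows that $a_j$ is congruent modulo $N_j$ to $k$, $pk$, and $k$, respectively. As $p$ divides $N_j$, a decrement edge implies $p\mid a_j$ and a zero edge implies $p\nmid a_j$. So the edge is the one taken by $M$. By the two tests, the macro ends with $\val(\mathsf B)\equiv0$ and with $\val(\mathsf A)$ congruent to $pk$, $k$, and $k$, respectively, all modulo $N$. In each case this is $a_{j+1}$ modulo $N_{j+1}$.

The halting state has no outgoing edge, so the program ends with $1\le\val(\mathsf T)\le h<N$. An appended $\test T$ fails.
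\end{proof}

The \emph{checker} receives a program $\theta_1\ldots\theta_n$ and bits $b_1,\ldots,b_{2n}$, two for each instruction. It remembers $b_1$ and keeps a bit $\beta_{\mathsf R}$ for each register, initially $b_1$. It processes an instruction with bits $b,b'$ as follows:
\begin{itemize}
\item for $\inc R$, it requires $\beta_{\mathsf R}=b$ and sets $\beta_{\mathsf R}:=b'$;
\item for $\dec R$, it requires $\beta_{\mathsf R}=b'$ and sets $\beta_{\mathsf R}:=b$;
\item for $\test R$, it requires $\beta_{\mathsf R}=b_1$.
\end{itemize}
We view it as a finite automaton with a partial transition function that reads $(\theta_1,b_1)(\theta_1,b_2)(\theta_2,b_3)\ldots$ and accepts if it does not get stuck.

\begin{lemma}\label{lem:check}
Let $p_1,\ldots,p_{2n}$ be times with $p_{2j}=p_{2j-1}+1$ for all $j$. Suppose that for every $N$-periodic $\xi\in\{0,1\}^\omega$, the checker accepts $\theta_1\ldots\theta_n$ with the bits $b_k=\xi(p_k)$. Then the program is $N$-correct.
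\end{lemma}

\begin{proof}
Extend each $\xi$ periodically to $\mathbb Z$. Two integers on which all $\xi$ agree are congruent modulo $N$. We maintain $\beta_{\mathsf R}=\xi(p_1+\val(\mathsf R))$ for all $\xi$ and $\mathsf R$. If $\theta_j=\inc R$, the requirement gives $p_{2j-1}\equiv p_1+\val(\mathsf R)$ for the old value, and the stored bit becomes $\xi(p_{2j-1}+1)$, as needed. Decrements are symmetric. A test gives $p_1+\val(\mathsf R)\equiv p_1$.
\end{proof}

\subsection{Encoding the Checker in Inputs}

It is not enough to run the checker on one input track. An input to be explained could then satisfy nearly all requirements by itself, and these would no longer be audited. We therefore encode each bit and each transition by a gadget.

\paragraph*{Gadgets} A program $\theta_1\ldots\theta_n$ has \emph{state gadgets} $S_k$ and \emph{probe gadgets} $P_k$, arranged in the cycle
$$S_1\to P_1\to S_2\to P_2\to\cdots\to S_{2n}\to P_{2n}\to S_1\enspace.$$
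The four gadgets with index $2j-1$ or $2j$ belong to $\theta_j$. Each gadget has finitely many \emph{labels}, and each label has a \emph{value} $v\in\{0,1\}$ and a \emph{forecast} $f\in\{0,1\}$. The labels of a probe gadget are the four pairs $(v,f)$. Those of a state gadget of $\theta_j$ are the triples $(v,f,\tau)$, where $\tau$ is a transition of the checker that reads $(\theta_j,f)$. There are three propositions $r_0,r_1,r_*$, called \emph{rails}. The rail of $P_k$ is $r_*$, and the rail of $S_k$ is $r_{k\bmod2}$.

\paragraph*{Layouts} A \emph{layout} of a program $\theta_1\ldots\theta_n\in\Prog\cdot\test T$ is a word $\theta_1w_1\ldots\theta_nw_n\#$. The word $w_j$ contains exactly one \emph{site} for each label of each gadget of $\theta_j$, in any order and with any number of padding letters. A site is a letter that names the label and which of the four gadgets it belongs to. Writing $p_k$ for the position of the site of the label $(0,0)$ of $P_k$, we require $p_{2j}=p_{2j-1}+1$. Layouts form a regular language over a finite alphabet $\Lambda$.

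\paragraph*{Valid words} Let $I=\Lambda\cup\{r_0,r_1,r_*\}$. A letter of $\Sigma=2^I$ is \emph{proper} if it contains exactly one element of $\Lambda$. A finite word \emph{carries} a layout if its letters are proper and their $\Lambda$-parts spell that layout. In such a word, the cell of a label is the cell on its gadget's rail at its site. The label is \emph{lit} if this cell holds the value of the label, and \emph{dark} otherwise. A word is \emph{valid} if it carries a layout and satisfies the following.
\begin{itemize}
\item[(V1)] Every gadget has exactly one lit label.
\item[(V2)] The forecast of each lit label is the value of the lit label of the next gadget in the cycle.
\item[(V3)] The transitions in the lit labels of $S_1,\ldots,S_{2n}$ form a run of the checker from its initial state.
\end{itemize}
The valid words form an effectively regular language. Besides checking the layout, an automaton only has to store the lit labels of the current instruction, of the previous one, and of $S_1$.

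An input $x$ \emph{repairs} a finite word $u$ \emph{at time $s$} if $\mix(x[s,s+|u|),u)$ contains a valid word. The next two lemmas are the two directions of the reduction.

\begin{lemma}\label{lem:halt}
Suppose that $M$ halts, and let $N$ be as in Lemma~\ref{lem:prog}. Let $F_N$ be the finite set of $N$-periodic inputs in which no proposition from $\Lambda$ occurs. For every time $s$ and every invalid word $u$ of proper letters, some $x\in F_N$ does not repair $u$ at time $s$.
\end{lemma}

\begin{proof}
Shifting permutes $F_N$, so let $s=0$. A valid mixture of $u$ with a member of $F_N$ has the same $\Lambda$-part as $u$. We may thus assume that $u$ carries a layout.

Suppose that the rail of a gadget is constantly $c$ in $x$. Then lit labels of value $c$ stay lit in every mixture, and dark labels of value $1-c$ stay dark. This gives two tools, each of which fixes a constant on one rail.

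\emph{Pinning.} Let a label be lit in $u$, and let $c$ be its value. Then it is the lit label of its gadget in every valid mixture.

\emph{Excluding.} Let a gadget violate (V1) in $u$, and let $v$ be a bit. We can choose $c$ so that no valid mixture lights a label of value $v$ in this gadget. If no label of value $v$ is lit in $u$, or if some label of value $1-v$ is lit, take $c=1-v$. In the remaining case at least two labels of value $v$ are lit, and for $c=v$ no mixture is valid.

\medskip
\emph{Case 1: $u$ satisfies (V1).} Then it violates (V2) or (V3). The violation is witnessed by the lit label of $S_1$, or by those of two neighbors in the cycle, or by those of $S_k$ and $S_{k+1}$. When there are two witnesses, they lie on different rails. So we can pin the witnesses, and no mixture is valid.

\medskip
\emph{Case 2: $u$ violates (V1) and some label is lit.} Start at a gadget with a lit label and follow the cycle until first entering a gadget that violates (V1). Its predecessor has a lit label. Pin this label, and exclude its forecast in the gadget entered. The two gadgets use different rails, so both can be done at once. By (V2), no mixture is valid.

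\medskip
\emph{Case 3: all labels are dark.} For an $N$-periodic bit sequence $\xi$, let $x_\xi\in F_N$ have $\xi$ on $r_*$ and zeros on $r_0,r_1$. Suppose that every $x_\xi$ repairs $u$. In a valid mixture of $x_\xi$ and $u$, the lit labels of state gadgets have value $0$. By (V2), the lit label of $P_k$ is $(0,0)$ or $(1,0)$. The former needs $\xi(p_k)=0$. The latter needs $\xi(p'_k)=1$, where $p'_k$ is the position of its site.

If $p_k\not\equiv p'_k$ modulo $N$, some $\xi$ fails both conditions. So the two positions are congruent, and the lit label of $P_k$ has value $\xi(p_k)$. By (V2) and (V3), the checker accepts the program of the layout with the bits $\xi(p_k)$, for every $\xi$. By Lemma~\ref{lem:check} the program is $N$-correct, contrary to the choice of $N$.
\end{proof}

\begin{lemma}\label{lem:nonhalt}
Suppose that $M$ does not halt. For every finite set $F$ of inputs and every time $s$, there is an invalid word $u$ that carries a layout and is repaired at time $s$ by every $x\in F$.
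\end{lemma}

\begin{proof}
Color each time $n$ by the tuple $(x(n))_{x\in F}$. The words that occur infinitely often as factors of this coloring form an infinite, finitely branching tree. By K\"onig's lemma, there is a sequence $\eta$ of colors all of whose factors occur infinitely often. Some color repeats in $\eta$. After passing to a suffix, we have $\eta(0)=\eta(t)$ for some $t\ge1$.

Take an exact program in $\Prog$ that ends with $\val(\mathsf T)=t$, and append $\test T$ to get $\theta_1\ldots\theta_n$. If $\theta_j$ changes a register from $i$ to $i+1$ or from $i+1$ to $i$, let $i_j=i$. If it is a test, let $i_j=0$. Lay out the program from time $s$ on, with padding chosen so that
\begin{itemize}
\item the sites of $P_{2j}$ lie at times of color $\eta(i_j+1)$, and
\item all other sites of $\theta_j$ lie at times of color $\eta(i_j)$.
\end{itemize}
The two sites that must be adjacent are placed on an occurrence of $\eta(i_j)\eta(i_j+1)$. Let $u$ carry this layout with all labels dark. It violates (V1).

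Fix $x\in F$. The sites of a gadget have one color, so $x$ has the same bit in all cells of the gadget. Call it the \emph{bit of the gadget}. Let $\zeta(i)$ be the value of $r_*$ in $x$ at times of color $\eta(i)$. The two probe gadgets of $\theta_j$ have the bits $\zeta(i_j)$ and $\zeta(i_j+1)$. Run the checker on these bits. As $i_1=0$, it remembers $\zeta(0)$, and it maintains $\beta_{\mathsf R}=\zeta(\val(\mathsf R))$. The tests of the exact program succeed, and the last test succeeds because $\zeta(t)=\zeta(0)$. So the checker accepts.

In each gadget, select the label whose value is the bit of the gadget and whose forecast is the bit of the next gadget. In $S_k$, take for $\tau$ the $k$th transition of the accepting run. Copying the cells of the selected labels from $x$ into $u$ lights exactly these labels and gives a valid word.
\end{proof}

\subsection{From Valid Words to Effects}

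\begin{proof}[Proof of Theorem~\ref{thm:undec}]
The first problem is r.e.\ by Proposition~\ref{prop:fixed}. The lassos of a given period form an $\omega$-regular set, so one can decide whether they form a cover. By Theorem~\ref{thm:lasso}, the second problem is r.e.\ as well.

For hardness, call a letter a \emph{stop} if it is improper or contains $\#$. Cut an input after each stop, and call the resulting finite words its \emph{pieces}. We define three deterministic systems.
\begin{itemize}
\item $\TT_1$ emits $o$ at the end of the first piece if it is invalid. Its effect is $\F o$.
\item $\TT_2$ emits $o$ at the end of the first piece if it is valid. Its effect is $\G\lnot o$.
\item $\TT_3$ emits $o$ at the end of every invalid piece. Its effect is $\G\F o$.
\end{itemize}

\emph{The first direction: $M$ halts.} We show that the finite set $G=F_N\cup\{I^\omega\}$ is a cover in all three cases. Here $I^\omega$ is the input in which all propositions always hold. Note that $\emptyset^\omega\in F_N$.

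\smallskip
\noindent\emph{Claim:} Let $u$ be an invalid piece of $y$ that starts at time $s$, where $s=0$ or $y(s-1)$ is proper. Then for some $x\in G$, every mixture of $x$ and $y$ has an invalid piece that starts at $s$.

\smallskip
If the last letter of $u$ contains no element of $\Lambda$, take $x=\emptyset^\omega$. If it contains several, take $x=I^\omega$. In both cases it stays improper in every mixture. Otherwise all letters of $u$ are proper, and we take $x$ from Lemma~\ref{lem:halt}. Mixing a proper letter with a letter of $x$ either preserves its $\Lambda$-part or makes it improper. So every mixture has a stop at $s-1$, if $s>0$, and one at the end of $u$. Its piece starting at $s$ either ends in an improper letter, or we are in the third case and the piece lies in $\mix(x[s,s+|u|),u)$. Either way it is invalid, which proves the claim.

The claim with $s=0$ settles $\TT_1$. It also settles $\TT_2$, except for inputs without a stop. These are explained by $\emptyset^\omega$, since no mixture contains $\#$. For $\TT_3$, let $y$ have infinitely many invalid pieces. If it has infinitely many improper letters, then $\emptyset^\omega$ or $I^\omega$ keeps infinitely many of them improper and so explains $y$. Otherwise the claim applies to infinitely many pieces. One $x\in G$ serves infinitely many of them and explains $y$.

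So all three cover numbers are finite, and $\kappa(\TT_3^+,\Eobl)\le\aleph_0$ by Lemma~\ref{lem:obl}.

\medskip
\emph{The second direction: $M$ does not halt.} For a finite set $F$, take $u$ from Lemma~\ref{lem:nonhalt} with $s=0$. The input $u\emptyset^\omega$ forces the effect in both $\TT_1$ and $\TT_2$. Every $x\in F$ has a mixture with it whose first piece is valid. So neither system has a finite cover.

For a countable set $\{x_0,x_1,\ldots\}$, build $y=u_0u_1\ldots$, where $u_k$ comes from Lemma~\ref{lem:nonhalt} for $\{x_0,\ldots,x_k\}$ and the time $|u_0\ldots u_{k-1}|$. In $\TT_3$, the signals of $y$ are the ends of the words $u_k$. For $k\ge i$, there is a mixture of $x_i$ and $y$ that keeps $u_0\ldots u_k$ and makes all later pieces valid. So $y$ evades the set. By Lemma~\ref{lem:obl} with $\lambda=\aleph_1$, both $\kappa(\TT_3,\G\F o)$ and $\kappa(\TT_3^+,\Eobl)$ are uncountable.
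\end{proof}

Since covers of a given size or a given period can be decided, we obtain the following.

\begin{corollary}
No computable function of a deterministic system $\TT$ bounds $\kappa(\TT,\F o)$ whenever it is finite. No computable function of $\TT$ bounds the least period $N$ in Theorem~\ref{thm:lasso} whenever it exists, even for the effect $\Eobl$.
\end{corollary}

\section{Related Work}\label{sec:related}

\paragraph*{Methodology} Splicing words along Ramsey factorizations was used by Kuske and Lohrey~\cite{KL08} and by Kaiser, Rubin, and B\'ar\'any~\cite{BKR08} to eliminate cardinality quantifiers. Lemma~\ref{lem:splice} applies this technique to a covering problem. The words $y_\alpha$ in Theorem~\ref{thm:low} come from the classical construction of an independent family. Finkel~\cite{Finkel11} found languages of counter automata and of asynchronous two-tape automata whose complements have a cardinality that ZFC does not determine. Our examples concern covers and need only LTL. Cardinal characteristics are also known to arise when closed planar sets are covered by convex sets~\cite{GKKS02}.

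A cover inside $D$ is a dominating set of the $\omega$-automatic graph ``explains''. So Theorem~\ref{thm:undec} also shows that the existence of finite and of countable dominating sets is undecidable for such graphs. Over finite words, it is decidable whether a rational relation has a recognizable uniformization, which in particular has finite range; see L\"oding and Winter~\cite{LW21}. The closest negative result we know is the recent theorem of Barcel\'o, Figueira, and Morvan~\cite{BFM} that finite colorability of automatic graphs is undecidable. They also defeat finite colorings by laying out a computation with arbitrary padding, using shift graphs. They are free to design the edge relation, whereas ours must arise from mixtures. Boja\'nczyk et al.~\cite{BDGPS20} showed that monadic second-order logic becomes undecidable with a predicate for ultimate periodicity.

\paragraph*{Causality} The work on temporal causality~\cite{Coenen22,FFMS24,CFS25} fixes the observed computation. So does the work of Frenkel and Rutman Moshe~\cite{FR26} on sufficient reasons, who prove that a lasso with a minimal sufficient reason has an ultimately periodic one. The goal of accounting for all failures comes from other settings. Dubslaff et al.~\cite{DWBA22} define cause--effect covers for the finitely many configurations of a software system, where finite covers always exist. Vick, Kang, and Tripakis~\cite{VKT21} classify counterexamples by the exclusion loop described in the introduction. They use predicates supplied by the user and ensure termination by assuming finitely many counterexamples. Caltais, Guetlein, and Leue~\cite{CGL19} group counterexamples into causality classes described in event order logic.

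\section{Summary \& Conclusion}\label{sec:summary}

For finite-state systems, $\omega$-regular effects, and subset similarity, we have shown the following.
\begin{enumerate}
\item An effect has a countable cover exactly when the lassos of one period cover it.
\item Guarantee effects always have a countable cover. Safety effects obey a decidable dichotomy between countably many and continuum many causes.
\item Obligation effects can need exactly $\spl$ or $\nonM$ causes.
\item The existence of a finite cover is r.e.-complete in each of the six classes of the hierarchy. The existence of a countable cover is r.e.-complete from the obligation class upward.
\end{enumerate}
We have not determined all cover numbers of the classes above safety. In particular, we do not know whether every uncountable cover number is at least $\spl$. If it is, the dichotomy of Theorem~\ref{thm:low} holds for all $\omega$-regular effects exactly when $\spl=\cont$.

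\end{document}
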